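\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\OSP}{(\mathsf{OSP})}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\sort}{sort}

\begin{document}

\title{Ordinal Shortest Paths in Planar Digraphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Dichotomy for Terminals on a Common Face}
\maketitle

\begin{abstract}
\subsection*{Abstract}
We study the ordinal shortest path problem of Sch\"afer, Dietz, Fr\"ohlich, Ruzika and Figueira for simple paths in planar digraphs that may contain cycles. Suppose that the number of ordinal levels is fixed and that source and sink lie on a common face. We show that the problem is solvable in polynomial time once the subdivisions of any one fixed \emph{pattern} are excluded. A pattern is a planar digraph with degrees at most three and in- and out-degrees at most two, and acyclicity is the exclusion of the pattern consisting of one cycle. This yields a dichotomy for all classes of planar digraphs closed under topological minors, which holds for the longest cycle and Hamiltonian cycle problems as well. The tractable classes include classes of unbounded directed treewidth. The algorithm remains polynomial if a bounded number of disjoint directed cycles separate source from sink. Without such a bound, the problem is NP-hard even if a certain pattern on six vertices is excluded.

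\medskip
\noindent\emph{Keywords: Networks, Ordinal shortest path problem, Planar digraphs, Longest cycle, Complexity dichotomy}
\end{abstract}

\section{Introduction}

The segments of a route are often rated on a qualitative scale. In \cite{source}, Sch\"afer et al.\ compare such routes by their sorted vectors of ratings, with evacuation in a street network as the motivating application. For a fixed number $K$ of levels, they compute all non-dominated vectors in polynomial time, provided that the network is acyclic. They show by an example that their algorithm fails on graphs with cycles, for which they offer only the enumeration of all simple paths.

The difficulty is inherent in the model. Additional good arcs can make a path strictly better, so the longest path problem is a special case. (This distinguishes the model from the minimization model of \cite{kss}, in which removing a cycle never does harm.) In this work, we ask how far acyclicity can be relaxed in planar networks.

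We identify one obstruction, the \emph{$r$-mesh}, which consists of directed cycles linked in the manner of an $r\times r$ grid. A $1$-mesh is a single directed cycle. Our results are the following.
\begin{itemize}
\item[1)] If a plane digraph with $n$ vertices has no $r$-mesh, and at most $\omega$ disjoint directed cycles separate the source from the sink, then all non-dominated vectors can be computed in time $n^{2K+\Oh(r(\omega+1))}$ (Theorem~\ref{thm:time}).
\item[2)] Let $K\ge2$ be fixed and let the terminals lie on a common face. On a class of planar digraphs closed under topological minors, the problem is polynomially solvable if the class misses some pattern, and NP-hard otherwise. The same criterion governs the longest cycle and Hamiltonian cycle problems (Theorem~\ref{thm:dichotomy}).
\item[3)] For terminals in arbitrary position, the problem is NP-hard with two levels on plane digraphs that exclude a fixed orientation of the prism (Theorem~\ref{thm:spiral}). Thus, neither hypothesis in 1) can be dropped unless $\mathrm{P}=\mathrm{NP}$.
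\end{itemize}

The closest algorithmic results that we know concern directed treewidth. In \cite{jrst}, the authors introduce this parameter and solve Hamiltonicity when it is bounded. In \cite{oliveira}, this is extended to a wide range of weighted counting problems on unions of paths, by means of decompositions that every directed path crosses only a few times. In \cite{kk}, it is shown that large directed treewidth is witnessed by cylindrical grids. Our tractable classes may contain all cylindrical grids (Example~\ref{ex:rings}). Hence, for directed cycles in planar digraphs, directed treewidth is not the boundary of tractability.

Several of our tools have precedents. In \cite{cmpp}, which builds on \cite{schrijver}, curves in a plane digraph are measured by how often the crossed arcs change direction, and concentric cycles of alternating orientation appear as the obstacle to finding cheap curves. We also recall a recent manuscript of Chudnovsky and Seymour, which we have not been able to consult, relating alternating grids in planar digraphs to cuts with few changes of direction. Our decomposition result (Theorem~\ref{thm:structure}) is of the same kind, and we claim no priority for that idea. We prove it in full, in the constructive form and for the unbounded degrees that we need. Splitting a disc along a short curve is a standard device for planar separators (cf.\ \cite{ast}), as is dynamic programming over discs (cf.\ \cite{dpbf}). To our knowledge, results 1)--3) are new.

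The paper proceeds as follows. Section~\ref{sec:prelim} collects facts on plane graphs, and Section~\ref{sec:problem} states the problem and defines meshes. In Section~\ref{sec:decomp}, we decompose digraphs without a large mesh. Section~\ref{sec:label} contains the labeling algorithm, and Section~\ref{sec:hard} the dichotomy and the hardness results. Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries on Plane Digraphs}\label{sec:prelim}

Let $G=(V,E)$ be a digraph with $n$ vertices and without loops or parallel arcs. Opposite arcs are allowed. All paths and cycles are simple, and paths in a digraph are directed. A \emph{plane} digraph is given with a crossing-free drawing on the oriented sphere, so every arc has a left and a right side.

A \emph{subdivision} of a digraph $H$ arises by replacing its arcs with internally disjoint directed paths. If $G$ contains a subdivision of $H$, then $H$ is a \emph{topological minor} of $G$. Otherwise, $G$ \emph{excludes} $H$.

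\begin{definition}[Pattern]
A \emph{pattern} is a planar digraph in which every vertex has in-degree at most two, out-degree at most two, and total degree at most three.
\end{definition}

\begin{definition}[Ring number]
A cycle of a plane digraph $G$ \emph{separates} two vertices $u,v$ if it contains neither of them and they lie on different sides of it. The \emph{ring number} $\omega(G,u,v)$ is the largest number of vertex-disjoint directed cycles that separate $u$ and $v$.
\end{definition}

If $u$ and $v$ lie on a common face, then $\omega(G,u,v)=0$.

Let $\Gamma_r$ denote the undirected $r\times r$ grid. A \emph{wall} is the undirected graph formed by rows of $2\times1$ rectangles, called \emph{bricks}, where every second row is shifted by one unit. We use the following known facts about undirected graphs.

\begin{itemize}
\item[(F1)] If a graph has a family of pairwise intersecting connected subgraphs that cannot be hit by fewer than $q$ vertices, then its treewidth is at least $q-1$ \cite{st}.
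\item[(F2)] A planar graph of treewidth at least $6g$ has $\Gamma_g$ as a minor. Every simple planar graph with $h$ vertices is a minor of $\Gamma_g$ for some $g\in\Oh(h)$ \cite{rst}.
\item[(F3)] A graph that has a minor of maximum degree three contains a subdivision of it. All drawings on the sphere of a subdivided $3$-connected planar graph, such as a large wall, agree up to homeomorphism. The cycles of a connected plane graph correspond to the minimal edge cuts of its dual (cf.\ \cite{diestel}).
\end{itemize}

\section{Problem formulation}\label{sec:problem}

We are given distinct terminals $s,t\in V$ and levels $f\colon E\to\{1,\dots,K\}$, where smaller levels are better. Let $\mathcal P$ be the set of $s$-$t$-paths. For $P\in\mathcal P$, the vector $\sort(f(P))$ lists the levels of the arcs of $P$ in non-decreasing order.

\begin{definition}[Ordinal dominance \cite{source}]
Let $a$ and $b$ be sorted vectors of lengths $k$ and $l$. We write $a\preceq b$ if
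\[
\begin{cases}
a_i\le b_i \text{ for } i=1,\dots,k, & \text{in case } k\le l,\\
a_{k-l+i}\le b_i \text{ for } i=1,\dots,l, & \text{in case } k>l.
\end{cases}
\]
A vector $b\in\{\sort(f(P)):P\in\mathcal P\}$ is \emph{non-dominated} if this set contains no $a\ne b$ with $a\preceq b$.
\end{definition}

The problem $\OSP$ asks for all non-dominated vectors, together with one path for each.

\begin{lemma}[Longest paths]\label{lem:longest}
Suppose that $\mathcal P\neq\emptyset$, that $s$ has a single outgoing arc, of level $2$, and that all other arcs have level $1$. Then the only non-dominated vector is that of a longest $s$-$t$-path.
\end{lemma}
\begin{proof}
All sorted vectors have the form $(1,\dots,1,2)$. If $a$ is longer than $b$, then $b$ is a suffix of $a$, so $a\preceq b$. The last entry of $b$ exceeds the entry of $a$ in the same position, so $b\not\preceq a$.
\end{proof}

\begin{definition}[Mesh]
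An \emph{$r$-mesh} is a family of directed cycles $C_x$, one for each vertex and each edge $x$ of $\Gamma_r$, such that two of them share a vertex if and only if they belong to an edge of $\Gamma_r$ and one of its ends.
\end{definition}

\begin{lemma}[Meshes contain all patterns]\label{lem:pattern}
For every pattern $H$ with $h$ vertices, there is an $r\in\Oh(h)$ such that every digraph with an $r$-mesh contains a subdivision of $H$.
\end{lemma}
\begin{proof}
Subdivide every arc of $H$ once, so that the underlying graph is simple. By (F2) and (F3), some subdivision $H'$ of $H$ is an orientation of a subgraph of $\Gamma_r$, with $r\in\Oh(h)$.

For each arc $e=(x,y)$ of $H'$, choose a subpath of $C_e$ from $C_x$ to $C_y$ with no inner vertex on these two cycles. The chosen paths are pairwise disjoint and meet the cycles of grid vertices only in their ends. Thus, $C_x$ carries one entry for each arc entering $x$ and one exit for each arc leaving $x$. These \emph{ports} are distinct.

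If $x$ has in-degree one, follow $C_x$ from the entry until all ports have been visited. Otherwise, if $x$ has out-degree one, do the same backwards from the exit. In the remaining cases, $x$ has two ports of the same kind, which we join along $C_x$, or no port, and we take any vertex of $C_x$. Together, all these paths form a subdivision of $H'$.
\end{proof}

\begin{example}[Ring roads]\label{ex:rings}
Let $H_0$ be the orientation of the prism with directed triangles $a_1a_2a_3$ and $b_1b_3b_2$ and arcs $(a_2,b_2)$, $(b_1,a_1)$, $(a_3,b_3)$. It is a pattern. The two triangles and $a_1a_2b_2b_1$ are directed facial cycles. By (F3), they bound three disjoint open discs in every drawing of a subdivision of $H_0$. Hence, they cannot all separate the same two points of the sphere.

Now consider a town with any number of concentric one-way ring roads, all oriented alike, and any number of one-way or two-way radial streets between them. Every directed cycle with more than two vertices separates the centre from the exterior. So the network excludes $H_0$. These networks include the cylindrical grids, whose directed treewidth is unbounded (cf.\ \cite{kk}).
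\end{example}

\section{Decomposition along Straight Paths}\label{sec:decomp}

In this section, $B$ is a \emph{block}, that is, a strongly connected plane digraph with at least two vertices whose underlying multigraph has no cut vertex. Every face of $B$ is then bounded by a cycle of that multigraph.

Let $T$ be the barycentric subdivision of $B$. It has a \emph{node} for every vertex, arc and face of $B$, and a triangle for every mutually incident triple of these. It is a simple triangulation of the sphere with $4|E(B)|$ triangles. It contains the digraph $B^\circ$ obtained by subdividing each arc of $B$ at its node. Every triangle has exactly one face node and exactly one edge of $B^\circ$. For a path $P$ of $B$, we write $P^\circ$ for the corresponding path of $B^\circ$.

For every arc $e$, orient two edges of $T$: from the right face of $e$ to $e$, and from $e$ to its left face. Call the resulting digraph $B^*$. It is acyclic, since a directed cycle in it would be a closed curve that arcs of $B$ cross in one direction only, contrary to strong connectivity.

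\begin{definition}[Straight path, corner]
A path of $T$ is \emph{straight} if it has at most one edge or if, read in one of its two directions, it is a directed path of $B^*$. A node of a cycle of $T$, or an inner node of a path of $T$, is a \emph{corner} if its two edges on that cycle or path do not form a straight path.
\end{definition}

Subpaths of straight paths are straight, and the corners divide a path or cycle into straight paths. A straight path may cross many arcs. The next lemma shows that a path of $B$ can use only few of them.

\begin{lemma}[Crossings]\label{lem:cross}
Let $P$ be a $u$-$v$-path of $B$. Every straight path contains at most $2\,\omega(B,u,v)+2$ nodes of $P^\circ$.
\end{lemma}
\begin{proof}
This is clear for a single edge. Otherwise, extend the straight path to a directed path $D$ of $B^*$ whose ends $z,z'$ are face nodes. It is a simple curve that avoids the vertices of $B$, and all arcs that cross it do so in the same direction. Let $p_1,\dots,p_c$ be the crossings with $P$, in their order on $P$. We may assume $c\ge3$.

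Cut the sphere open along $D$. This gives a disc bounded by two copies of $D$. Crossing arcs arrive at one copy and depart from the other. For $1\le i<c$, the part $P_i$ of $P$ between $p_i$ and $p_{i+1}$ runs from the departure copy to the arrival copy and separates $z$ from $z'$ in the disc. The curves $P_i$ are disjoint in the disc, so they meet both copies in the same order. Thus, $p_i$ precedes $p_{i+1}$ on $D$ if and only if $p_{i+1}$ precedes $p_{i+2}$. After possibly exchanging $z$ and $z'$, the order on $D$ is therefore $z,p_1,\dots,p_c,z'$.

Call a vertex not on $P_i$ \emph{below} $P_i$ if it is on the side of $z$, and \emph{above} $P_i$ otherwise. Then $u$ is below and $v$ is above every $P_i$. Moreover, no arc leads from above $P_i$ to below $P_i$. Such an arc would have to cross $D$, arriving after $p_{i+1}$ and departing before $p_i$, which is impossible.

Take a $v$-$u$-path $R$ in $B$ and let $1\le i\le c-2$. Let $y$ be the first vertex of $R$ that is not above $P_i$. Let $x$ be the last vertex before $y$ that is not below $P_{i+1}$. By the previous paragraph, $y\in P_i$ and $x\in P_{i+1}$. The vertices of $R$ between $x$ and $y$ lie above $P_i$ and below $P_{i+1}$, and hence not on $P$. So $R[x,y]$ and $P[y,x]$ form a directed cycle $C_i$, which crosses $D$ at $p_{i+1}$.

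The crossings of a simple closed curve with $D$ alternate in direction along $D$. Consequently, $p_{i+1}$ is the only crossing of $C_i$, and $p_1$ and $p_c$ lie on different sides of $C_i$. The parts of $P$ from $u$ to $p_1$ and from $p_c$ to $v$ avoid $C_i$. Hence, $C_i$ separates $u$ and $v$. The cycles $C_1,C_3,C_5,\dots$ are vertex-disjoint, so $\omega(B,u,v)\ge(c-2)/2$.
\end{proof}

\begin{definition}[Decomposition]
A \emph{region} is a set $R$ of triangles of $T$. Its \emph{frontier} $\partial R$ consists of the nodes incident both with a triangle in $R$ and with a triangle not in $R$. A \emph{decomposition} is a rooted binary tree of regions in which the root contains all triangles, each leaf is a single triangle, and each inner region is the disjoint union of its two children. It has \emph{width} at most $k$ if every frontier is covered by at most $k$ straight paths.
\end{definition}

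A \emph{disc} is the region on one side of a cycle of $T$. We identify it with the closed set that its triangles cover. Fix an integer $\ell\ge5$. A disc $\Delta$ is \emph{$\ell$-wide} if its boundary can be divided into four consecutive paths $Z_N,Z_E,Z_S,Z_W$, its \emph{sides}, such that no walk in $\Delta$ composed of at most $\ell-2$ straight paths joins two opposite sides. Algorithm~\ref{alg:decomp} splits discs until it reaches single triangles or finds a wide disc.

\begin{algorithm}[ht]
\caption{Decomposition Algorithm}\label{alg:decomp}
\textbf{Input:} A block $B$ and an integer $\ell\ge5$\\
\textbf{Output:} A decomposition or an $\ell$-wide disc\\
\textbf{Initialization:} Split the root into one triangle and its complement
\begin{algorithmic}[1]
\While{some leaf $\Delta$ has more than one triangle}
 \State Let $Z$ be the boundary cycle of $\Delta$
 \If{$Z$ has at most $4\ell+3$ corners}
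  \State Choose a triangle $xyz$ of $\Delta$ whose edge $xy$ lies on $Z$
  \State If $z\notin Z$, let $Q=(x,z,y)$; else let $Q$ be one of $xz,yz$ that is not on $Z$
 \Else
  \State Divide $Z$ into four sides, each with at least $\ell$ corners in its interior
  \State Search $\Delta$ for a path $Q$ with at most $\ell-3$ corners joining opposite sides
  \If{there is none} \Return $\Delta$ \EndIf
 \EndIf
 \State Cut $\Delta$ along $Q$ and attach the pieces below $\Delta$ by any binary tree
\EndWhile
\State \Return the tree
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Splitting]\label{lem:split}
Algorithm~\ref{alg:decomp} runs in polynomial time. It returns an $\ell$-wide disc or a decomposition of width at most $5\ell+6$.
\end{lemma}
\begin{proof}
Whether two nodes are joined by a straight path in $\Delta$ is a reachability question. So a walk between opposite sides composed of the fewest straight paths is found by breadth-first search. Deleting a closed subwalk does not increase the number of straight paths, so the walk can be turned into a path. This implements line~8 and shows that a returned disc is $\ell$-wide.

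We claim that every leaf is a disc with at most $4\ell+6$ corners. This holds initially. The path $Q$ of line~5 cuts $\Delta$ into two discs, and only its at most three nodes can become new corners.

Now let $Q$ come from line~8, say with ends $x\in Z_N$ and $y\in Z_S$, and let $c$ be the number of corners of $Z$. The nodes $x,y$ divide $Z$ into two paths $Z_1,Z_2$, each of which avoids the interior of $Z_E$ or of $Z_W$. The common nodes of $Q$ and $Z_i$ occur in the same order on both, because disjoint paths in a disc cannot have interlaced ends on its boundary. Between consecutive common nodes, $Q$ and $Z_i$ either coincide or form a cycle. These cycles, for $i=1,2$, bound the pieces of $\Delta$. Each piece is therefore a disc bounded by one subpath of $Q$ and one subpath of $Z_1$ or $Z_2$. It has at most
\[
(\ell-3)+(c-\ell)+2<c
\]
corners. In particular, it is a proper part of $\Delta$. This proves the claim.

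Every iteration increases the number of leaves, so there are fewer than $4|E(B)|$ iterations. The frontier of any union of pieces of $\Delta$ lies on $Z\cup Q$, which is covered by $(4\ell+6)+\ell$ straight paths.
\end{proof}

\begin{lemma}[Wide discs]\label{lem:wide}
There is an absolute integer constant $c_0$ such that the following holds for all $r\ge1$. If $T$ has an $\ell$-wide disc for $\ell=3c_0r+2$, then $B$ has an $r$-mesh.
\end{lemma}
\begin{proof}
Let $\Delta$ be the disc and put $q=c_0r$, so that $\ell-2=3q$. We first construct a subgraph of $B^\circ$ that has large treewidth and admits a height function with only three values. We then use the heights to surround prescribed sets closely by directed cycles.

\emph{Step 1: Contours of alternating direction.}
A \emph{move} leads from a triangle to another one across a common edge. The \emph{right closure} of a set of triangles of $\Delta$ consists of all triangles reachable from it by moves within $\Delta$ that never cross an edge of $B^\circ$ from right to left. Every edge between the closure and the rest of $\Delta$ thus belongs to $B^\circ$ and has the closure on its right. The \emph{left closure} is defined symmetrically.

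A move across an edge outside $B^\circ$ keeps the face node. A move across an edge of $B^\circ$ changes it along two edges of $B^*$ that lie in $\Delta$. Hence, the face node of any triangle in a closure is joined to the face node of a triangle of the original set by one straight path in $\Delta$.

Let $X_0$ be the right closure of the set of triangles of $\Delta$ that meet $Z_N$. For $1\le j<q$, take the triangles of $\Delta$ that share a node with a triangle of $X_{j-1}$. Let $X_j$ be their right closure if $j$ is even, and their left closure if $j$ is odd. By induction, the face node of every triangle of $X_j$ is joined to $Z_N$ by a walk in $\Delta$ composed of at most $3j+2$ straight paths. Since $3(q-1)+3=\ell-2$, no triangle of any $X_j$ meets $Z_S$.

Let $A_j\subseteq B^\circ$ be formed by the edges between $X_j$ and $\Delta\setminus X_j$. For $j<q-1$, all triangles of $\Delta$ at a node of $A_j$ belong to $X_{j+1}$. So $A_0,\dots,A_{q-1}$ are node-disjoint.

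Each $A_j$, viewed as an undirected graph, has a component joining $Z_E$ and $Z_W$. To see this, colour each boundary edge of $\Delta$ according to whether its triangle in $\Delta$ belongs to $X_j$. The nodes of odd degree in $A_j$ are exactly the boundary nodes at which the colour changes. None lies on $Z_N$ or $Z_S$, and an odd number lie on $Z_E$. Some component contains an odd number of the latter, and hence also a node of $Z_W$.

For a triangle $\tau$ of $\Delta$, let $\alpha(\tau)\in\{0,1\}$ be the parity of the number of indices $j$ with $\tau\notin X_j$. As right and left closures alternate, every edge of every $A_j$ has $\alpha=0$ on its right and $\alpha=1$ on its left. Across all other interior edges of $\Delta$, the value of $\alpha$ does not change.

Starting from $Z_W$ in place of $Z_N$, we obtain in the same way disjoint graphs $A'_0,\dots,A'_{q-1}$, each with a component joining $Z_N$ and $Z_S$, and a function $\alpha'$. Let $J$ be the union of all $A_j$ and $A'_j$, and put $\eta=\alpha+\alpha'\in\{0,1,2\}$. Then:
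\begin{itemize}
\item[$(*)$] A move within $\Delta$ that crosses an edge of $J$ from left to right decreases $\eta$. A move within $\Delta$ across an edge outside $J$ preserves $\eta$.
\end{itemize}

\emph{Step 2: Coordinates.}
Each of the $q$ disjoint east--west components meets each of the $q$ disjoint north--south components. The unions of one component of each kind are connected and pairwise intersecting, and fewer than $q$ nodes cannot hit them all. By (F1)--(F3), the undirected graph $J$ contains a subdivided wall with $\Omega(q)$ rows and $\Omega(q)$ bricks per row.

By (F3), we may identify the sphere with $\mathbb R^2\cup\{\infty\}$ so that the bricks are $2\times1$ rectangles. The exterior of $\Delta$ is connected and avoids $J$, so it meets at most one row of open bricks. If $c_0$ is large enough, we may therefore assume that the square $[0,100(r+1)]^2$ is covered by bricks contained in $\Delta$. As the wall is a subgraph of $T$, every brick is a union of triangles.

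\emph{Step 3: A directed cycle around every rectangle.}
Let $Y\subseteq[80,100r+20]^2$ be an axis-parallel closed rectangle or segment. Let $Y^+$ be the rectangle obtained by enlarging $Y$ by $6$ in all four directions. We claim that some directed cycle of $B$ bounds a closed disc $D_Y$ with
\[
Y\subseteq D_Y\subseteq Y^+ .
\]

Let $R$ be the set of triangles reachable from those meeting $Y$ by moves that never cross an edge of $J$ from right to left. By $(*)$, such a sequence of moves crosses $J$ at most twice. It thus visits at most three bricks, the first of which meets $Y$. So all triangles of $R$ lie in $Y^+$.

The triangles meeting a connected set of points are connected in the dual of $T$. Hence, $R$ is connected in the dual, and the triangles not contained in $Y^+$ lie in a single dual component $O$ of the complement of $R$. The complement $D_Y$ of $O$ is connected as well, since all other components are adjacent to $R$. By (F3), the edges between $O$ and $D_Y$ form a cycle. Each of them lies between a triangle of $R$ and a triangle outside $R$. So it belongs to $J$ and has $D_Y$ on its right. The cycle is therefore a directed cycle of $B^\circ$, and thus of $B$. This proves the claim.

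\emph{Step 4: The mesh.}
For a vertex $x=(i,j)$ of $\Gamma_r$, let $Y_x$ be the square of side $40$ centred at $(100i,100j)$. For an edge $e$ of $\Gamma_r$, let $Y_e$ be the segment of length $60$ that joins the midpoints of the facing sides of its two squares. Apply Step~3 to all these sets.

Unless two of them belong to an edge $e$ and one of its ends $x$, their enlargements are disjoint, and so are their cycles. In the remaining case, the two discs intersect because $Y_x\cap Y_e\neq\emptyset$. Neither contains the other, because $Y_x\not\subseteq Y_e^+$ and $Y_e\not\subseteq Y_x^+$. Hence, their boundary cycles meet, and so they share a vertex of $B$. The cycles form an $r$-mesh.
\end{proof}

Lemmas~\ref{lem:split} and~\ref{lem:wide} together give the result of this section.

\begin{theorem}[Decomposition]\label{thm:structure}
For a block without an $r$-mesh, a decomposition of width $\Oh(r)$ can be computed in polynomial time.
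\end{theorem}

\section{Labeling Algorithm}\label{sec:label}

Let $G$ be a plane digraph, and let integers $r\ge1$ and $\omega\ge0$ be given such that $G$ has no $r$-mesh and $\omega(G,s,t)\le\omega$. Subpaths of non-dominated paths may be dominated \cite{source}, so we postpone all dominance tests to the end. We first construct a circuit, with inputs $0$, $1$ and $x_e$ for $e\in E$ and with gates $+$ and $\times$, for the polynomial
\[
\Phi_{s,t}=\sum_{P\in\mathcal P}\ \prod_{e\in P}x_e .
\]

Split every strong component of $G$ with more than one vertex at its cut vertices. The resulting parts are blocks in the sense of Section~\ref{sec:decomp}, and none of them has an $r$-mesh. By Theorem~\ref{thm:structure}, they have decompositions of width at most $k\in\Oh(r)$. Put
\[
w=k(2\omega+2).
\]

Fix a block $B$ and distinct vertices $u,v$ of $B$. For a region $R$, let $E(R)$ be the set of edges of $B^\circ$ whose left triangle lies in $R$. The first half of an arc $e$ has weight $x_e$ and the second half has weight $1$. The weight of an edge set is the product of the weights of its elements.

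\begin{definition}[Partial solution, label]
A set $F\subseteq E(R)$ is a \emph{partial solution} for $R$ if it is a union of node-disjoint directed paths with all ends in $\partial R\cup\{u,v\}$, and at most $w$ of its nodes lie in $\partial R$. Its \emph{label} consists of the set of its nodes in $\partial R$ and the set of pairs (first node, last node) of its paths. It is \emph{admissible} if, in addition, $F\cap E(R')$ is a partial solution for every descendant $R'$ of $R$.
\end{definition}

Let $R$ have children $R_1,R_2$ with partial solutions $F_1,F_2$. A node common to $F_1$ and $F_2$ lies in $\partial R_1\cap\partial R_2$, so both labels record it. The union $F_1\cup F_2$ consists of disjoint paths if and only if every common node is a last node in one set and a first node in the other, and joining the paths at these nodes closes no cycle. Furthermore, every node of $F_i$ in $\partial R$ lies in $\partial R_i$. Thus, the labels $L_1,L_2$ determine whether $F_1\cup F_2$ is a partial solution for $R$. If it is, they also determine its label, which we denote by $L_1\oplus L_2$.

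\begin{algorithm}[ht]
\caption{Labeling Algorithm}\label{alg:label}
\textbf{Input:} A plane digraph $G$, terminals $s,t$, and integers $r,\omega$ as above\\
\textbf{Output:} A circuit for $\Phi_{s,t}$\\
\textbf{Initialization:} Decompose every block by Algorithm~\ref{alg:decomp} with $\ell=3c_0r+2$
\begin{algorithmic}[1]
\For{every block $B$ and all distinct $u,v\in V(B)$}
 \For{every region $R$, children first, and every label $L$}
  \If{$R$ is a leaf}
   \State $W(R,L)=$ total weight of the partial solutions for $R$ with label $L$
  \Else
   \State $W(R,L)=\sum_{L_1\oplus L_2=L}W(R_1,L_1)\,W(R_2,L_2)$
  \EndIf
 \EndFor
 \State $\Psi_B(u,v)=W\bigl(\text{root},(\emptyset,\{(u,v)\})\bigr)$
\EndFor
\For{every strong component $S$, in topological order}
 \For{$u\in S$}
  \State $\mathrm{In}(u)=[u=s]+\sum_{(y,u)\in E,\ y\notin S}\mathrm{Out}(y)\,x_{(y,u)}$
 \EndFor
 \For{$v\in S$}
  \State $\mathrm{Out}(v)=\sum_{u\in S}\mathrm{In}(u)\,\Psi_S(u,v)$
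 \EndFor
\EndFor
\State \Return $\mathrm{Out}(t)$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:label}, the term $[u=s]$ is $1$ if $u=s$ and $0$ otherwise, and $\Psi_S$ is defined as follows. We put $\Psi_S(u,u)=1$. For $u\neq v$, all $u$-$v$-paths in $S$ traverse the same blocks $B_1,\dots,B_j$ and pass from one to the next at the same cut vertices $u_1,\dots,u_{j-1}$. With $u_0=u$ and $u_j=v$, we put $\Psi_S(u,v)=\prod_{i=1}^j\Psi_{B_i}(u_{i-1},u_i)$.

\begin{theorem}[Correctness]\label{thm:correct}
If $G$ has no $r$-mesh and $\omega(G,s,t)\le\omega$, then the circuit built by Algorithm~\ref{alg:label} computes $\Phi_{s,t}$.
\end{theorem}
\begin{proof}
By induction over the decomposition, $W(R,L)$ is the total weight of the admissible partial solutions for $R$ with label $L$. So $\Psi_B(u,v)$ is the total weight of those $u$-$v$-paths $P$ of $B$ for which $P^\circ$ is admissible.

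The vertices of an $s$-$t$-path that lie in one strong component, or in one block, are consecutive on the path. The path therefore splits uniquely into arcs between strong components and maximal subpaths within blocks. Conversely, every concatenation formed by the algorithm is a simple path. Hence, $\mathrm{Out}(t)$ is the total weight of those $s$-$t$-paths whose subpaths in blocks are all admissible, each counted once. It remains to show that every $P\in\mathcal P$ has this property.

Let $P'$ be the subpath of $P$ in a block $B$, running from $u$ to $v\neq u$. The paths $P[s,u]$ and $P[v,t]$ meet $B$ only in $u$ and $v$, respectively. So every cycle of $B$ that separates $u$ and $v$ also separates $s$ and $t$, and $\omega(B,u,v)\le\omega$. By Lemma~\ref{lem:cross}, the path $P'^\circ$ has at most $k(2\omega+2)=w$ nodes on the frontier of any region $R$ of the decomposition.

The set $P'^\circ\cap E(R)$ is a union of disjoint paths. An end of one of them, other than $u$ or $v$, is incident with an edge in $E(R)$ and with an edge of $B^\circ$ outside $E(R)$, and thus lies in $\partial R$. So $P'^\circ$ is admissible.
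\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Given $r$, $\omega$ and a plane digraph $G$ with no $r$-mesh and with $\omega(G,s,t)\le\omega$, a circuit for $\Phi_{s,t}$ can be built in time $n^{\Oh(r(\omega+1))}$. The problem $\OSP$ with $K$ levels can be solved in time $n^{2K+\Oh(r(\omega+1))}$.
\end{theorem}
\begin{proof}
Each triangulation has $\Oh(n)$ nodes, and each decomposition has $\Oh(n)$ regions. A label is described by $\Oh(w)$ nodes, so a region has $n^{\Oh(w)}$ labels. We examine all pairs of labels for each region and for polynomially many triples $(B,u,v)$. As $w\in\Oh(r(\omega+1))$, the first claim follows.

A sorted vector is determined by the frequencies of the $K$ levels. Evaluate the circuit on subsets of $\mathbb Z_{\ge0}^K$: read $+$ as union, $\times$ as Minkowski sum, $0$ as $\emptyset$, $1$ as $\{0\}$, and $x_e$ as the set containing the $f(e)$-th unit vector. Vectors with coordinate sum at least $n$ cannot contribute to the output and are discarded. Every set then has at most $n^K$ elements, so each binary gate takes time $n^{2K+\Oh(1)}$.

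By Theorem~\ref{thm:correct}, the output is the set of frequency vectors of all $s$-$t$-paths. Backtracking through the circuit gives one path for each. Pairwise dominance tests take a further $n^{2K+\Oh(1)}$ steps.
\end{proof}

\begin{remark}
The dominance relation enters only in the last step. It may be replaced by any relation on sorted vectors that can be tested in polynomial time. A fixed number of ordinal scales is covered by treating each tuple of levels as one level during the evaluation.
\end{remark}

\begin{corollary}[Numerical weights and cycles]\label{cor:cycles}
Let $H$ be a pattern with $h$ vertices. In plane digraphs excluding $H$, a directed cycle of minimum weight, for arc weights of arbitrary sign, can be found with $n^{\Oh(h)}$ arithmetic operations. The directed cycles of each length can be counted within the same bound. Both statements also hold for $s$-$t$-paths if $s$ and $t$ lie on a common face.
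\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pattern}, Theorem~\ref{thm:time} applies with $r\in\Oh(h)$ and $\omega=0$. For paths, evaluate the circuit over $(\min,+)$, or substitute one common variable for all $x_e$. The ends of an arc always lie on a common face. So we also obtain a circuit for $\sum_{(v,u)\in E}x_{(v,u)}\Phi_{u,v}$, in which each directed cycle of length $j$ occurs exactly $j$ times.
\end{proof}

\section{Dichotomy and Hardness Results}\label{sec:hard}

We can now determine the complexity of every class of planar digraphs that is closed under topological minors, for terminals on a common face.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal G$ be a class of planar digraphs closed under topological minors, and fix $K\ge2$. Consider the following problems for $G\in\mathcal G$:
\begin{itemize}
\item[1)] $\OSP$ with $K$ levels, where $G$ is drawn with $s$ and $t$ on a common face;
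\item[2)] finding a longest directed cycle;
\item[3)] deciding whether there is a directed Hamiltonian cycle.
\end{itemize}
If some pattern does not belong to $\mathcal G$, all three are solvable in polynomial time. Otherwise, all three are NP-hard.
\end{theorem}
\begin{proof}
If the pattern $H$ is not in $\mathcal G$, then every member of $\mathcal G$ excludes $H$. The claim follows from Lemma~\ref{lem:pattern}, Theorem~\ref{thm:time} and Corollary~\ref{cor:cycles}.

Now let $\mathcal G$ contain all patterns. Hamiltonicity is NP-complete for planar digraphs of total degree at most three \cite{plesnik}. We may assume that all in- and out-degrees of such an instance are positive, and then it is a pattern. This settles 2) and 3).

Every vertex of the instance has in-degree one or out-degree one. So we can choose an arc $(u,v)$ that every Hamiltonian cycle must use. Replace it by arcs $(s,v)$ and $(u,t)$, with new vertices $s,t$ drawn on the old arc. The result is a pattern with $s$ and $t$ on a common face. It has an $s$-$t$-path through all vertices if and only if the instance is Hamiltonian. Lemma~\ref{lem:longest} now gives 1).
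\end{proof}

The condition on the terminals cannot simply be omitted. If many cycles separate them, a path can wind around the source many times, and its successive turns can interact.

\begin{theorem}[Terminals in arbitrary position]\label{thm:spiral}
For $K=2$ and unrestricted terminals, $\OSP$ is NP-hard on plane digraphs that exclude the prism $H_0$ of Example~\ref{ex:rings}.
\end{theorem}
\begin{proof}
We reduce from the maximum independent set problem in planar graphs, which is NP-hard \cite{gjs}. Let $F$ be a planar graph without isolated vertices, with vertices $1,\dots,q$ and edges $1,\dots,p$.

One can compute in polynomial time a visibility representation of $F$ \cite{tt}. In it, vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment. After a small perturbation and renumbering, the heights of the vertices and the abscissae of the edges are strictly increasing. Let $I_i$ be the smallest interval of integers that contains all edges incident with $i$. If edge $j$ joins $a<b$, then
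\begin{equation}\label{eq:vis}
j\notin I_i\qquad\text{for all } i \text{ with } a<i<b .
\end{equation}

\emph{Gadgets.}
Put $h=q+1$ and $M=2h+1$. A \emph{rung of length $d$} consists of a lower and an upper vertex, joined by two internally disjoint paths of $d$ arcs, one in each direction. Every gadget has a lower and an upper entry and a lower and an upper exit.
\begin{itemize}
\item A \emph{free} gadget is a path with $M$ arcs. Its first vertex serves as both entries and its last vertex as both exits.
\item A \emph{swap} gadget is a rung of length $M$. Its lower vertex is the lower entry and exit, and its upper vertex is the upper entry and exit.
\item A \emph{keep} gadget consists of two rungs of length $h$. One arc leads from the lower vertex of the first to that of the second, and one likewise joins the upper vertices. The first rung carries the entries and the second the exits.
\end{itemize}
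A path from an entry to an exit is a \emph{passage}. It is \emph{full} if it has $M$ arcs. Every other passage has at most $M-h$ arcs. A full passage changes between lower and upper in a swap gadget, and does not in a keep gadget. Any two full passages of a gadget share a vertex.

\emph{The digraph.}
Arrange gadgets in rows $1,\dots,q$ and columns $0,\dots,p$. The space between columns $j-1$ and $j$ is \emph{gap $j$}. In each row and each gap, a lower and an upper \emph{lane} join the exits of the gadget on the left to the corresponding entries of the gadget on the right. A lane is a path with two arcs and a middle vertex.

For $j\in I_i$, we \emph{mark} the lower lane of row $i$ in gap $j$ if edge $j$ joins $i$ to a smaller vertex, and the upper lane otherwise. If $j,j+1\in I_i$, the gadget in row $i$ and column $j$ is a swap or keep gadget, chosen so that a full passage joins the two marked lanes. Its other full passage then joins the two unmarked lanes. All remaining gadgets are free.

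If edge $j$ joins $a<b$, then for $a\le i<b$ we identify, in gap $j$, the middle vertex of the upper lane of row $i$ with that of the lower lane of row $i+1$. In each row, we subdivide the first arc of the leftmost marked lane, which creates one \emph{bonus} arc.

For $i<q$, a \emph{return arc} leads from the end of row $i$ to the start of row $i+1$. Finally, we add an arc from a new vertex $s$ to the start of row $1$, and one from the end of row $q$ to a new vertex $t$. Draw the rows concentrically around $s$, with row $1$ innermost and $t$ outside, so that exactly the return arcs cross a fixed ray from $s$. This drawing is plane.

\emph{The prism is excluded.}
A directed cycle without a return arc is a rung, and has at most two vertices of degree greater than two. A directed cycle with a return arc crosses the ray in one direction only, and hence separates $s$ and $t$. In a subdivision of $H_0$, each of the three directed facial cycles has at least three branch vertices. All three would thus separate $s$ and $t$, contrary to Example~\ref{ex:rings}.

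\emph{Longest paths.}
Put $\Lambda=q\bigl((p+1)M+2p\bigr)+q+1$. We show that a longest $s$-$t$-path has $\Lambda+\iota$ arcs, where $\iota$ is the independence number of $F$.

Let $U$ be an independent set. Traverse the rows in order, using full passages. In the gaps of $I_i$, take the marked lanes of row $i$ if $i\in U$, and the unmarked ones otherwise. Consider an edge $j$ joining $a<b$. By \eqref{eq:vis}, the rows strictly between $a$ and $b$ can use either lane in gap $j$. If $a\notin U$, row $a$ uses its lower lane, and we let these rows do the same. If $a\in U$, then $b\notin U$ and row $b$ uses its upper lane, and we let these rows use their upper lanes. All other lanes are chosen arbitrarily. No vertex is repeated, so we obtain a path with $\Lambda+|U|$ arcs.

Conversely, let $P$ be an $s$-$t$-path with at least $\Lambda$ arcs. It consists of at most $q$ sweeps from column $0$ to column $p$, and each sweep has one passage in each column. There are only $q<h$ bonus arcs. So $P$ has exactly $q$ sweeps and all its passages are full. Hence, it passes through every gadget exactly once.

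In each gap, the sweeps therefore induce a permutation of the rows that moves every row by at most one. Unless it is the identity, such a permutation exchanges two adjacent rows. Both sweeps involved would use the same middle vertex, which is impossible. So every sweep stays in its row. In the gaps of $I_i$, the sweep of row $i$ uses either only marked or only unmarked lanes.

Let $U$ be the set of rows that use marked lanes. Then $P$ has $\Lambda+|U|$ arcs. Suppose that edge $j$ joins $a<b$ and that $a\in U$. In gap $j$, row $a$ uses its upper lane. The identified vertices force rows $a+1,\dots,b$, one after another, to use their upper lanes too. The marked lane of row $b$ is the lower one, so $b\notin U$. Thus, $U$ is independent.

Lemma~\ref{lem:longest} completes the reduction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For planar networks with a fixed number of levels and terminals on a common face, we have shown that the acyclicity assumption of \cite{source} can be replaced by the exclusion of an arbitrary fixed pattern. Among planar classes closed under topological minors, no weaker assumption suffices unless $\mathrm{P}=\mathrm{NP}$. The same boundary applies to longest and Hamiltonian cycles. The algorithm extends to terminals with bounded ring number, whereas an unbounded ring number can make the problem hard even when a pattern is excluded.

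We have not classified the planar classes that are tractable for terminals in arbitrary position. By Theorem~\ref{thm:spiral}, such a classification needs obstructions other than meshes. We also leave open whether, for fixed $K$ and terminals on a common face, the running time can be improved to $g(r)\,n^{\Oh(1)}$ for some function $g$. The constants in our exponents are large, and practical use would require a sharper version of Lemma~\ref{lem:wide}.

\end{document}
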